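# Tempered Integration: A Short Proof That Integrability Does Not Depend on $t$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tempered calculus builds integrals from the $t$-addition of nonextensive statistical mechanics. Its main theorem, stated by Nock, Amid, Nielsen, Soen and Warmuth, says that the class of integrable functions does not depend on $t$, and that the $t$-integral is $\log_t\exp$ of the Riemann integral. We give a self-contained proof in two short steps, for every real $t$, every function and arbitrary divisions. Halving a few cells of a single division shows that a $t$-integrable function is bounded. The classical estimate $\log(1+q)=q+O(q^2)$ then gives both implications and the formula.

## 1 Introduction

Some distortions used in machine learning, such as the Tsallis divergence, do not add over independent systems. They combine through the tempered addition
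$$x\oplus_t y \doteq x+y+(1-t)xy .$$
Nock et al. [1] study Riemann sums formed with $\oplus_t$ in place of $+$. Their Theorem 1 states that convergence of these sums does not depend on $t$, and that the limit is the image of the Riemann integral under
$$\mathrm{lift}_t(z)\doteq\log_t\exp z=\begin{cases}\dfrac{e^{(1-t)z}-1}{1-t}, & t\neq1,\\[2mm] z, & t=1.\end{cases}\tag{1}$$
Their calculus, and its use in hyperbolic embeddings, start from this result.

**Our main contribution** is a short proof of the whole theorem. For bounded functions it is enough to take logarithms. The obstacle to the general case is that $\oplus_t$ has an absorbing element, $-1/(1-t)$, when $t\ne1$. One term with this value fixes the whole sum, however large the other terms are. We remove the obstacle with one observation: *half of the absorbing element is not absorbing*. After the offending cells are halved, the textbook proof that integrable functions are bounded works for every $t$.

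**Two by-products** accompany the proof: an error bound of optimal order for finite sums, and an example showing that the obstacle is real.

Section 3 contains the statements, and the Appendix contains their proofs.

## 2 Related work

The tempered addition comes from nonextensive statistical mechanics [4, 5]. Tempered Riemann sums appear in [3] and are developed in [1], which was later subsumed by [2]. Our comparisons refer to the text of [1].

The proof in [1, Section II.1] first expands the $t$-sum over subsets to obtain a product $\prod_i(1+q_i)$. We use the same product. That proof then compares it with $(1+\frac1n\sum_iq_i)^n$, using a cited reverse Jensen inequality for Bregman divergences and a bound on an auxiliary function. The comparison loses a factor $\exp(n\max_iq_i^2)$, so it is applied to divisions whose $n$ cells all have length $O(1/n)$. Some such restriction is needed there: for $f\equiv1$ and $t=0$, a single cell of length $n^{-1/4}$ makes the factor at least $e^{\sqrt n}$. That proof also assumes Riemann integrability throughout, and the converse is asserted without a separate argument. Our proof drops the comparison with the mean and the tools behind it, and it covers all divisions and both directions.

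For $t=0$, the theorem concerns Volterra's product integral, whose exponential formula is classical [7]. The equivalence of product integrability and Riemann integrability goes back to Masani's theory in normed rings [6]; see also [7, Chapter 5]. Other treatments build in a hypothesis that is not available here. Davis and Chatfield [8] relate $\prod(1+G)$ to $\exp\int G$ for real interval functions $G$ assuming $\int G^2=0$. Heikkilä and Slavík [9, Definition 3.1] require the limiting product to be invertible, which excludes the absorbing element by definition.

We claim no novelty for the statement, for the logarithmic estimate (which is folklore), or for proving boundedness by moving one tag. Splitting a cell at its tag is also standard in gauge integration [10], where it is useful because it leaves an ordinary Riemann sum unchanged. Our addition is to use the split because it *does* change a $t$-sum. This reduces the full theorem to the folklore estimate without any theory of product integrals. We have not seen this shortcut elsewhere, although we have not checked it against the full texts of [6, 7, 8].

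## 3 T-integration and the main theorem

Let $a<b$, and let $f:[a,b]\to\mathbb R$ be any function. A *division* $\Delta$ consists of points $a=x_0<\dots<x_n=b$ together with a *tag* $\xi_i$ in each closed *cell* $\mathbb I_i\doteq[x_{i-1},x_i]$. Its *step* is $s(\Delta)\doteq\max_i|\mathbb I_i|$. The operation $\oplus_t$ is commutative and associative, and the *Riemann $t$-sum* is
$$S^{(t)}_\Delta(f)\doteq\big(|\mathbb I_1|f(\xi_1)\big)\oplus_t\cdots\oplus_t\big(|\mathbb I_n|f(\xi_n)\big).$$

**Definition 1** ([1]). We call $f$ *$t$-integrable*, with $t$-integral $L\in\mathbb R$, if for every $\varepsilon>0$ there is $\delta>0$ such that $|S^{(t)}_\Delta(f)-L|<\varepsilon$ whenever $s(\Delta)<\delta$. We then write $L={}^{(t)}\!\!\int_a^bf(u)\,\mathrm d_tu$.

The condition ranges over all choices of tags, so $t=1$ is exactly Riemann's definition. We do not assume that $f$ is bounded, and we exclude no value of $L$.

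**Theorem 1** ([1, Theorem 1]). *If $f$ is $t$-integrable for one $t\in\mathbb R$, then it is $t$-integrable for every $t\in\mathbb R$, and*
$${}^{(t)}\!\!\int_a^bf(u)\,\mathrm d_tu=\mathrm{lift}_t\left(\int_a^bf(u)\,\mathrm du\right),\qquad\forall t\in\mathbb R.\tag{2}$$

(Proof in Appendix, Section I.) The proof also yields a version of (2) for finite sums, with no integrability assumption.

**Corollary 1.** *If $|f|\le M$ and $|1-t|\,M\,s(\Delta)\le1/2$, then*
$$S^{(t)}_\Delta(f)=\mathrm{lift}_t\big(S^{(1)}_\Delta(f)+e_\Delta\big)\qquad\text{with}\qquad|e_\Delta|\le|1-t|\,M^2(b-a)\,s(\Delta).$$
*The bound cannot be improved by more than a factor $2$.*

(Proof in Appendix, Section II.) The next example shows how the absorbing element can hide divergence.

**Example 1.** Take $t=0$ and $[a,b]=[0,1]$, with $f(0)=0$ and $f(x)=-1/x$ for $x>0$. Tag each cell at its right endpoint. The first term is always $x_1f(x_1)=-1$, and $(-1)\oplus_0y=-1$ for all $y$. Hence $S^{(0)}_\Delta(f)=-1$ for every such division. On $n$ equal cells, however,
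$$S^{(1)}_\Delta(f)=-\left(1+\tfrac12+\dots+\tfrac1n\right)\to-\infty .$$
Theorem 1 would therefore be false if only right endpoints were allowed as tags. The converse implication has to use the freedom to choose tags.

## 4 Discussion and conclusion

Theorem 1 rests on two facts. First, for every $t$, some fine division has a $t$-sum that responds to the value of $f$ at each tag, and this forces an integrable $f$ to be bounded. Second, for bounded $f$, the inverse of $\mathrm{lift}_t$ turns $t$-sums into ordinary sums up to an error of the order of the step. The number of cells never enters the estimate, so irregular divisions need no separate treatment.

At $t=0$, the proof also shows that the Riemann products of a real function cannot converge to zero over all divisions. For the scalar Riemann product integral, the requirement that the limit be invertible is therefore automatic.

# Appendix

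## I Proof of Theorem 1

Put $\lambda\doteq1-t$ and $q_i\doteq\lambda|\mathbb I_i|f(\xi_i)$. Since $1+\lambda(x\oplus_ty)=(1+\lambda x)(1+\lambda y)$, we have
$$P_\Delta\doteq1+\lambda S^{(t)}_\Delta(f)=\prod_i(1+q_i).\tag{3}$$

**Step 1: for any $t$, a $t$-integrable function is bounded.** Take the $\delta$ of Definition 1 for $\varepsilon=1$, and a division of step less than $\delta$ tagged at its midpoints. Whenever $q_i=-1$, cut $\mathbb I_i$ in half and use its midpoint as the tag of both halves. This replaces a factor $0$ in (3) by two factors $1/2$. The resulting division has step less than $\delta$ and no zero factor.

In this division, move one tag $\xi_i$ to any $x\in\mathbb I_i$ and keep the others fixed. The $t$-sum changes by
$$\big(f(x)-f(\xi_i)\big)\cdot|\mathbb I_i|\prod_{j\ne i}(1+q_j).$$
This follows from (3) if $\lambda\neq0$, and is immediate if $\lambda=0$. Both $t$-sums are within $1$ of $L$, so the change has absolute value less than $2$. The coefficient of $f(x)-f(\xi_i)$ is nonzero and independent of $x$. Hence $f$ is bounded on each of the finitely many cells.

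**Step 2: take logarithms.** Fix $t\ne1$. It suffices to show that $t$-integrability and $1$-integrability are equivalent and imply (2). Under either hypothesis, Step 1 gives a bound $|f|\le M$.

For $|q|\le1/2$ we have $|q-\log(1+q)|=\left|\int_0^q\frac{u}{1+u}\,\mathrm du\right|\le q^2$. So once $|\lambda|Ms(\Delta)\le1/2$, all factors in (3) are positive and
$$\big|\log P_\Delta-\lambda S^{(1)}_\Delta(f)\big|\le\sum_iq_i^2\le\lambda^2M^2(b-a)\,s(\Delta).\tag{4}$$
Since $|S^{(1)}_\Delta(f)|\le M(b-a)$, this shows that $\log P_\Delta$ stays bounded, so $P_\Delta$ stays away from $0$. Therefore, as $s(\Delta)\to0$,
$$S^{(t)}_\Delta(f)\text{ converges}\overset{(3)}{\iff}P_\Delta\text{ converges}\iff\log P_\Delta\text{ converges}\overset{(4)}{\iff}S^{(1)}_\Delta(f)\text{ converges}.$$
When they converge, (4) gives $P_\Delta\to\exp\big(\lambda\int_a^bf\big)$. Thus $S^{(t)}_\Delta(f)=(P_\Delta-1)/\lambda\to\mathrm{lift}_t\big(\int_a^bf\big)$, which is (2). ∎

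## II Proof of Corollary 1

For $t=1$, take $e_\Delta=0$. Otherwise, (1) and (3) give $S^{(t)}_\Delta(f)=\mathrm{lift}_t(\lambda^{-1}\log P_\Delta)$. Set $e_\Delta\doteq\lambda^{-1}\log P_\Delta-S^{(1)}_\Delta(f)$. The derivation of (4) used only the hypotheses of the corollary, and dividing it by $|\lambda|$ gives the bound.

For sharpness, take $f\equiv1$ on $[0,1]$ with $n$ equal cells. The bound is $|\lambda|/n$, while
$$e_\Delta=\frac n\lambda\log\Big(1+\frac\lambda n\Big)-1=-\frac{\lambda}{2n}+O(n^{-2}).\qquad∎$$
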